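\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qp}{\mathsf{qp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Lattice Barrier:\\ Learning Arbitrary Gaussian Mixtures from Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
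A mixture of $k$ Gaussians in $\R^d$ is determined, up to small total variation error, by polynomially many independent samples. Computing such an approximation is another matter. Statistical query algorithms need time $d^{\Omega(k)}$, and the problem is as hard as the worst-case lattice problems that underlie post-quantum cryptography.

We show that this hardness depends on the samples being static. Given independent stationary trajectories of the \emph{Langevin dynamics} of the mixture, we learn it to total variation error $\eps$ in time $\exp(\log^{O(1)}(dk\kappa/\eps))$, where $\kappa$ bounds the means, the covariances and their inverses. The covariances may all differ, and there is no assumption on separation, weights or mixing time. The algorithm reads only two points of each trajectory. Its analysis rests on a new heat kernel estimate: on the region where the mixture is comparable to a Gaussian, the joint law of two points of a trajectory is dominated by that of an Ornstein--Uhlenbeck process. The loss in this comparison is quasi-polynomial, where classical estimates lose a factor exponential in the dimension.
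\end{abstract}

\tableofcontents

\section{Introduction}

A mixture of $k$ Gaussians is a density $p=\sum_{j=1}^k w_j\,\cN(\mu_j,\Sigma_j)$ on $\R^d$. The most basic learning task for this model is \emph{density estimation}: output any distribution within total variation distance $\eps$ of $p$. Statistically, $\widetilde O(kd^2/\eps^2)$ independent samples suffice \cite{ABHLMP}. Polynomial-time algorithms exist for every fixed $k$ \cite{MV,BS,BDJKKV}, but their exponents grow with $k$.

There is strong evidence that this growth cannot be avoided. The hard instances, known as \emph{parallel pancakes}, are stacks of components that are thin in one hidden direction, arranged so that their low-degree moments are those of a standard Gaussian. They force statistical query algorithms to spend time $d^{\Omega(k)}$ for $k$ up to a small power of $d$ \cite{DKS17}. They also encode learning with errors, the lattice analogue of parity with noise \cite{BRST,GVV}. By these reductions, a quasi-polynomial time algorithm for mixtures with polynomially many components and polynomially bounded parameters would yield a quasi-polynomial time quantum algorithm for approximating worst-case lattice problems within polynomial factors.

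All of this evidence concerns independent samples. Gaitonde, Moitra and Mossel \cite{GMM} found that the corresponding barrier for Markov random fields disappears when the learner watches the Glauber dynamics of the field. They asked which other statistical problems become easier under temporal correlations. For a density on $\R^d$, the canonical process is the Langevin dynamics
\begin{equation}\label{eq:langevin}
dX_t=\nabla\log p(X_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
which describes a particle diffusing in the energy landscape $-\log p$. Independent samples amount to one photograph of many such particles at equilibrium. We ask what can be learned by following the particles for a short while, and find that:
\begin{quote}
\emph{Seeing each sample a second time, after it has diffused, makes every mixture of Gaussians learnable in quasi-polynomial time.}
\end{quote}

\subsection{Our Results}

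Call a Gaussian $\cN(\mu,\Sigma)$ \emph{$\kappa$-bounded} if $|\mu|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. A mixture is $\kappa$-bounded if its components are. The hard instances above are $\mathrm{poly}(d)$-bounded.

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:intro}
Let $p$ be any $\kappa$-bounded mixture of $k$ Gaussians in $\R^d$. There is an algorithm that, given independent stationary trajectories of \eqref{eq:langevin} of length $O(\kappa^2)$, outputs a distribution within total variation distance $\eps$ of $p$ with probability $9/10$. Its running time and number of trajectories are $\exp(\log^{O(1)}(dk\kappa/\eps))$.
\end{theorem}

Components may overlap arbitrarily, and weights may be arbitrarily small. The second point matters because the standard hard instances have exponentially small weights. The learner is passive, and it uses only the start of each trajectory and its position at one later dyadic time. The output can be sampled and its density evaluated up to normalization, but it need not be a Gaussian mixture.

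In contrast to \cite{GMM}, we use many stationary trajectories instead of one trajectory with an arbitrary start. Some such change is forced. If $p$ has two unit-variance components at distance $\kappa$, a single trajectory takes time $e^{\Omega(\kappa^2)}$ to visit both, and so it cannot reveal their weights.

The main step is a statement about the diffusion itself. The Langevin dynamics of a single Gaussian is an Ornstein--Uhlenbeck process.

\begin{theorem}[Theorem~\ref{thm:compare}, informal]\label{thm:introcompare}
Let $p$ be as above and let $Q$ be a $\kappa$-bounded Gaussian. Restrict the law of $(X_0,X_t)$ to the event that $p\le MQ$ at both points. Outside an event of probability $\delta$, this law is at most $\exp(O(\log^4(dk\kappa M/\delta)))$ times the corresponding law for the Ornstein--Uhlenbeck process of $Q$.
\end{theorem}

The drifts of the two processes can differ by a power of $\kappa$, so comparing whole paths would cost a factor exponential in that power. Theorem~\ref{thm:introcompare} says that the endpoints are far closer than the paths.

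\subsection{Other Related Work}

\noindent\textbf{Learning Gaussian Mixtures.} For identity covariances, quasi-polynomial algorithms from independent samples are due to Diakonikolas and Kane \cite{DK20} and to Gatmiry, Kelner and Lee \cite{GKL}, and a polynomial-time algorithm appeared recently \cite{DD}. Chen, Kontonis and Shah \cite{CKS} obtain time $d^{\mathrm{poly}(k/\eps)}$ when $\kappa$ is constant. See \cite{PSD} for another recent approach to general covariances. We know of no earlier quasi-polynomial algorithm for general mixtures from any form of passive data.

\medskip
\noindent\textbf{Learning from Dynamics.} Learning graphical models from Glauber dynamics began with Bresler, Gamarnik and Shah \cite{BGS}. It has since been extended to higher-order fields \cite{GMM}, weaker observations \cite{GMM2} and Gaussian graphical models \cite{SWMM,TD}. Linear diffusions were studied in \cite{BIM}. Closest in spirit to our use of the data is the work of Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS}, who find large Fourier coefficients from a random walk on the hypercube; see also \cite{CMM}. Their walk is known and is diagonal in the Fourier basis. Ours is generated by the unknown density.

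\medskip
\noindent\textbf{Sources of the Techniques.} Coarse-to-fine search for a frequency follows \cite{GL,KM,AGS}. Our comparison theorem uses weighted energy estimates in the tradition of Aronson and Davies \cite{Aronson,Davies}, together with the decomposition of Lyons and Zheng \cite{LZ}. Filtering comes from robust and list-decodable estimation \cite{DKKLMS,DKS18}, and rounding by random contractions from tensor decomposition \cite{BKS}. Proposition~\ref{prop:reference} is a coarse form of list-decodable covariance estimation \cite{IK}. Its warm starts along decreasing noise levels follow \cite{GKL}. The last step is a standard boosting argument, as in \cite{TTV}.

\section{Technical Overview}

\noindent\textbf{Heuristics and Challenges.} A single stack of pancakes is easy to learn from dynamics, since motion across the stack is visibly slow. A general mixture can superimpose far more than $d$ stacks, in different directions and with different covariances. Then no direction need be distinguishably slow, and the thin directions of different components may cancel, so that the components are not identifiable. We therefore do not try to recover them. We maintain a hypothesis $\hp$ and repeatedly search for a bounded function that distinguishes $\hp$ from $p$.

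Independent samples already locate each component of non-negligible weight coarsely. They give a Gaussian $Q$ from which the component differs substantially in only polylogarithmically many unknown directions. Expanding in those directions, we show that some distinguisher has the form $g(x)e^{i\beta\cdot x}$. Here $g$ can be guessed with quasi-polynomial probability, and $\beta\in\R^d$ is an unknown, possibly very long, frequency. Finding $\beta$ is the step that is hard from independent samples.

\medskip
\noindent\textbf{Finding a Frequency from Two Snapshots.} Let $G(x)=g(x)e^{i\beta\cdot x}$ and suppose $|\E_pG|\ge\tau$. By reversibility, $X_0$ and $X_t$ are independent and identically distributed given $X_{t/2}$. Hence
\begin{equation}\label{eq:square}
\E\big[g(X_t)\overline{g(X_0)}\,e^{i\beta\cdot(X_t-X_0)}\big]
=\E\,\big|\E[G(X_t)\mid X_{t/2}]\big|^2\ \ge\ \tau^2 .
\end{equation}
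As in the statistic of \cite{GMM}, two conditionally independent samples turn the signal into a square. Now $\beta$ is a large frequency of the \emph{increment} $X_t-X_0$, whose scale we choose through $t$. For small $t$ it is a low frequency, and low-degree moments reveal something about it. We subtract our estimate, double $t$, and continue.

\medskip
\noindent\textbf{Comparison with a Gaussian Process.} For moments to isolate $\beta$, the increment must be dominated by a known Gaussian up to a quasi-polynomial factor, at every scale $t$. This is delicate, since a constant-factor error in the variance costs $e^{\Omega(d)}$. We track a $\chi^2$-type energy of the true transition density relative to the \emph{exact} Ornstein--Uhlenbeck density. Its derivative in the time $s$ is linear in $p$, so it can be bounded one component at a time. For one component, all terms that grow with $d$ cancel. What remains is controlled by the distance of that component from $Q$ after both are smoothed at scale $\sqrt s$. A separate argument shows that by time $s$ the particle only reaches components for which this distance is small.

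\medskip
\noindent\textbf{Small Weights.} Our distinguishers have tiny advantage, so components far lighter than $\eps$ can interfere with them. Accounting for these components must not reduce the advantage again. This works because the accuracy to which we find $\beta$ depends only on $\tau$. The quality of the domination affects only the running time.

\section{Preliminaries}

\paragraph{Notation.} We identify distributions with their densities. We write $\gamma$ for the standard Gaussian, $N_j=\cN(\mu_j,\Sigma_j)$, and $\pi_j=w_jN_j/p$ for the posterior weights. The letters $C,c$ denote positive absolute constants that may change between uses. \emph{Whitening} by $Q=\cN(\mu,\Sigma)$ is the change of variables $x\mapsto\Sigma^{-1/2}(x-\mu)$. We work in the real-number model, with unit-cost elementary functions and random sampling, and polynomial-cost diagonalization.

We write $\qp(a,b,\dots)$ for a quantity bounded by $\exp(C\log^C(2ab\cdots))$. A \emph{guessing algorithm} with parameters $a,b,\dots$ always runs in time $\qp(a,b,\dots)$ and succeeds with probability at least $1/\qp(a,b,\dots)$. Each call uses fresh samples, so a composition of polylogarithmically many guessing algorithms is again one.

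\begin{fact}[Hypercontractivity; see \cite{OD}, Chapters 9 and 11]\label{fact:hyper}
Under a Gaussian measure, a real polynomial $f$ of degree $m$ satisfies $\|f\|_r\le(r-1)^{m/2}\|f\|_2$ for $r\ge2$. If $m\le2$, then $\Pr(|f|>Cy\|f\|_2)\le e^{-y}$ for $y\ge1$, and $\Pr(f\ge\E f)\ge c_1$ for an absolute constant $c_1>0$.
\end{fact}

\paragraph{Langevin dynamics.} The drift in \eqref{eq:langevin} is smooth and grows at most linearly. The process is therefore well defined, and it is reversible with respect to $p$. Its generator $\mathcal L$ satisfies $\int pf\,\mathcal Lg=-\int p\,\nabla f\cdot\nabla g$. We always take $X_0\sim p$ and write $\Pi^p_t$ for the law of $(X_0,X_t)$. Applying It\^o's formula to the process and to its time reversal, and subtracting, gives the following.

\begin{fact}[\cite{LZ}]\label{fact:lz}
For smooth $f$ and $r\in[0,1]$,
\[
f(X_r)-f(X_0)=\tfrac12M_r-\tfrac12\big(\widehat M_1-\widehat M_{1-r}\big),
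\]
where $M_r=\sqrt2\int_0^r\nabla f(X_u)\cdot dB_u$, $\widehat M_r=\sqrt2\int_0^r\nabla f(X_{1-u})\cdot d\widehat B_u$, and $\widehat B$ is a Brownian motion for the reversed filtration.
\end{fact}

For $Q=\cN(0,P^{-1})$, the law of $X_s$ given $X_0=x_0$ is $\cN(e^{-sP}x_0,\,P^{-1}(I-e^{-2sP}))$. The stationary increment $X_t-X_0$ has law $\cN(0,\,2P^{-1}(I-e^{-tP}))$.

\section{Comparing Langevin Dynamics with a Gaussian Process}

In this section we prove the comparison theorem. Section~\ref{sec:visited} controls which components a trajectory visits, Section~\ref{sec:energy} proves an energy inequality for one component, and Section~\ref{sec:compare} combines the two.

\begin{theorem}\label{thm:compare}
Let $p$ be a $\kappa$-bounded mixture of $k$ Gaussians and $Q$ a $\kappa$-bounded Gaussian. Let $0<t\le2\kappa$, $M\ge1$ and $0<\delta<1/2$. Put $\Omega=\{p\le MQ\}$ and $T=C\log^4(2dk\kappa M/\delta)$. For every measurable $A\subseteq\R^d\times\R^d$,
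\[
\Pi^Q_t(A)\le e^{-T}\quad\Longrightarrow\quad\Pi^p_t\big(A\cap(\Omega\times\Omega)\big)\le\delta .
\]
\end{theorem}

Write $Q=\cN(\mu_0,\Sigma_0)$ and $P_j=\Sigma_j^{-1}$ for $0\le j\le k$. For a time $s>0$, suppressed from the notation, define
\begin{gather*}
G_j=(I+sP_j)^{-1},\qquad \Delta_j=G_j-G_0,\\
e_j(x)=s^{-1/2}\big[(I-G_j)(x-\mu_j)-(I-G_0)(x-\mu_0)\big],\qquad
D_j(x)^2=|e_j(x)|^2+\|\Delta_j\|_F^2 .
\end{gather*}
Since $(I-G_j)/s=(\Sigma_j+sI)^{-1}$, the quantity $D_j$ compares $N_j$ and $Q$ after smoothing by $\cN(0,sI)$. Note that $\|\Delta_j\|_{\op}\le1$.

Dividing space by $\sqrt s$ and time by $s$ turns \eqref{eq:langevin} into the Langevin dynamics of the rescaled mixture, and leaves these quantities unchanged. The next two lemmas do not involve $\kappa$. We may therefore take $s=1$ and $\mu_0=0$ in their proofs, and then $\nabla e_j=-\Delta_j$.

\subsection{The Components Visited by a Trajectory}\label{sec:visited}

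\begin{lemma}\label{lem:visited}
Fix $s>0$. Given the trajectory, draw $J\in[k]$ with probabilities $\pi_j(X_s)$. For all $y\ge1$,
\[
\Pr\big(X_0\in\Omega,\ D_J(X_0)^2+D_J(X_s)^2>Cy^2\big)\le6kMe^{-y}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde\ell_j$ be the logarithm of the density ratio $\cN(\mu_j,\Sigma_j+I)/\cN(0,\Sigma_0+I)$. Let $\ell_j(x)=\E\,\widetilde\ell_j(x+Z)$ for $Z\sim\gamma$. Then $\nabla\ell_j=-e_j$ and
\[
\widetilde\ell_j(x+Z)=\ell_j(x)-e_j(x)\cdot Z+\tfrac12\big(Z^\top\Delta_jZ-\tr\Delta_j\big).
\]
Integrate over $Z$ in an eigenbasis of $\Delta_j$, and use $-u-\log(1-u)\ge u^2/3$ for $|u|\le1/2$. For either sign,
\[
\E_Z\exp\big(\pm\tfrac12\widetilde\ell_j(x+Z)\big)\ge\exp\big(\pm\tfrac12\ell_j(x)+\tfrac1{24}D_j(x)^2\big).
\]
Average over $x\sim Q$ for the plus sign and over $x\sim N_j$ for the minus sign. In both cases the left side becomes a Hellinger affinity, which is at most $1$. Now $X_0$ has density at most $MQ$ on $\Omega$, and $X_1$ has law $N_j$ given $J=j$. By Markov's inequality and a union bound, outside an event of probability $(kM+1)e^{-y}$, the condition $X_0\in\Omega$ implies
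\begin{equation}\label{eq:gap}
\tfrac1{24}\big(D_J(X_0)^2+D_J(X_1)^2\big)\le2y+\tfrac12\big(\ell_J(X_1)-\ell_J(X_0)\big).
\end{equation}

It remains to bound the change in $\ell_j$. Apply Fact~\ref{fact:lz} to the coordinates of $\Delta_jx$. By Fact~\ref{fact:hyper} and L\'evy's maximal inequality, $\sup_{r\le1}|\Delta_jB_r|^2\le Cy\|\Delta_j\|_F^2$ except with probability $e^{-y}$, and likewise for $\widehat B$. So, except with probability $2ke^{-y}$,
\[
\sup_{r\le1}|e_j(X_r)|^2\le C_1y\,D_j(X_0)^2\qquad\text{for all }j,
\]
with $C_1$ absolute. Next apply Fact~\ref{fact:lz} to $\ell_j$. Both martingales have quadratic variation $2\int_0^1|e_j(X_r)|^2dr$. For fixed $\theta>0$, their exponential supermartingales show that, except with probability $2ke^{-y}$,
\[
\ell_j(X_1)-\ell_j(X_0)\le y/\theta+\theta\sup_{r\le1}|e_j(X_r)|^2\qquad\text{for all }j.
\]
Take $\theta=1/(24C_1y)$ and substitute in \eqref{eq:gap}. The resulting term $D_J(X_0)^2/48$ is absorbed by the left side.
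\end{proof}

\subsection{An Energy Inequality for One Component}\label{sec:energy}

Fix a starting point $x_0$. Let $u_0(s,\cdot)$ be the density, with respect to $Q$, of the Ornstein--Uhlenbeck process of $Q$ at time $s$. Put
\[
\phi=\log u_0,\qquad\Theta=\tfrac12|\nabla\phi|^2-\partial_s\phi .
\]

\begin{lemma}\label{lem:energy}
For each $j\in[k]$ there is a smooth function $V_j(s,x_0)$ with the following properties.
\begin{enumerate}
\item[(a)] For every compactly supported $g\in H^1(\R^d)$,
\[
\int N_j\big(\Theta g^2-2|\nabla g|^2\big)\le\frac1s\int N_j\,g^2\big(V_j(s,x_0)+\tfrac12|e_j|^2\big).
\]
\item[(b)] For all $s>0$ and $y\ge1$, $\ \Pr_{x_0\sim Q}\big(V_j(s,x_0)>Cy(1+D_j(x_0)^2)\big)\le Ce^{-y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_j$, $e=e_j$ and $\Delta'=G_j^2-G_0^2$, so that $\|\Delta'\|_F\le2\|\Delta\|_F$. For $\lambda>0$ define
\[
a(\lambda)=1-e^{-2\lambda},\quad b=\sqrt{1-a^2},\quad h=\lambda/a,\quad v=bh=\sqrt{h^2-\lambda^2},\quad z(\lambda)=\lambda(1+\lambda)^2e^{-2\lambda}.
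\]
The functions $v$ and $z$ are bounded. Let $H=h(P_0)$ and $m_0=e^{-P_0}x_0$. Then $\nabla\phi=-H(x-m_0)+P_0x$ and $\partial_s\phi=\tr\nabla^2\phi+|\nabla\phi|^2-P_0x\cdot\nabla\phi$. Consequently
\[
\Theta(x)=\tr(H-P_0)-\tfrac12|H(x-m_0)|^2+\tfrac12|P_0x|^2 ,
\]
a quadratic with Hessian $-v(P_0)^2$.

\emph{Step 1: reduction to the mean.} Normalize $g$ so that $\nu=N_jg^2$ is a probability measure, and let $m$ be its mean. For a smooth vector field $F$, expand $\int N_j|\nabla g-gF/2|^2\ge0$ and integrate by parts. This gives
\[
-2\int N_j|\nabla g|^2\le\E_\nu\Big[\operatorname{div}F+\tfrac12|F-P_j(x-\mu_j)|^2-\tfrac12|P_j(x-\mu_j)|^2\Big].
\]
Take $F(x)=P_j(x-\mu_j)-K(x-m)$ with $K=a(P_j)P_j+b(P_j)v(P_0)$. Since $a^2+b^2=1$, every vector $\xi$ satisfies $|K\xi|^2\le|P_j\xi|^2+|v(P_0)\xi|^2$. After adding $\E_\nu\Theta$, the terms quadratic in $x-m$ therefore have nonpositive sum. Also $\E_\nu|e|^2\ge|e(m)|^2$. Hence
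\begin{equation}\label{eq:mean}
\E_\nu\big[\Theta-\tfrac12|e|^2\big]-2\int N_j|\nabla g|^2\le\tr(P_j-K)+\mathcal O,
\end{equation}
where $\mathcal O=\Theta(m)-\frac12|P_j(m-\mu_j)|^2-\frac12|e(m)|^2$.

\emph{Step 2: eliminating the mean.} Put $\zeta=(I+P_0)P_0m_0$, $\eta=m-m_0$ and $r=P_j(m-\mu_j)-G_j\zeta$. We have $G_jP_j(m-\mu_j)=e(m)+G_0P_0m$, $G_0\zeta=P_0m_0$ and $e(m)=e(m_0)-\Delta\eta$. Expanding with these identities gives
\begin{align*}
\mathcal O&=\tr(H-P_0)-\zeta\cdot e(m_0)+\tfrac12\zeta^\top\Delta'\zeta+\Delta\zeta\cdot\eta-\tfrac12\big(|v(P_0)\eta|^2+|r|^2+|e(m)|^2\big),\\
G_jr&=e(m)+(I-G_0)\eta-\Delta'\zeta .
\end{align*}
The function $v$ is positive and continuous, and tends to $1/2$ at $0$. So $v(\lambda)+\lambda/(1+\lambda)\ge c$, and the second identity yields
\[
|\eta|\le C\big(|v(P_0)\eta|+|r|+|e(m)|+|\Delta'\zeta|\big).
\]
By Young's inequality, the right side of \eqref{eq:mean} is at most
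\[
V_j:=Y_1+Y_2+\mathcal R+C\big(|\Delta\zeta|^2+|\Delta'\zeta|^2\big),
\]
where
\begin{align*}
Y_1&=-\zeta\cdot e(m_0)-\tr\big(\Delta(I+P_0)e^{-2P_0}\big),\qquad
Y_2=\tfrac12\big(\zeta^\top\Delta'\zeta-\tr(\Delta'z(P_0))\big),\\
\mathcal R&=\tr(H-P_0)+\tr(P_j-K)+\tr\big(\Delta(I+P_0)e^{-2P_0}\big)+\tfrac12\tr(\Delta'z(P_0)).
\end{align*}
This expression does not depend on $g$, which proves (a).

\emph{Step 3: the traces cancel.} We claim that $\mathcal R\le C\|\Delta\|_F^2$. Let $(\lambda_u,\xi_u)$ and $(\lambda'_l,\xi'_l)$ be orthonormal eigensystems of $P_0$ and $P_j$, and write $\bar\lambda=1/(1+\lambda)$. Then
\[
\mathcal R=\sum_{u,l}(\xi_u\cdot\xi_l')^2\,\Xi(\lambda_u,\lambda'_l),\qquad
\|\Delta\|_F^2=\sum_{u,l}(\xi_u\cdot\xi_l')^2(\bar\lambda'_l-\bar\lambda_u)^2,
\]
where
\[
\Xi(\lambda,\lambda')=\big[h(\lambda)-\lambda+\lambda'e^{-2\lambda'}-b(\lambda')v(\lambda)\big]
+\big[(\bar\lambda'-\bar\lambda)(1+\lambda)e^{-2\lambda}+\tfrac12(\bar\lambda'^2-\bar\lambda^2)z(\lambda)\big].
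\]
At $\lambda'=\lambda$, the first bracket equals $h(1-a^2-b^2)=0$, and the second vanishes too. There, the $\lambda'$-derivative of the first bracket is $e^{-2\lambda}-\frac h2\frac{d}{d\lambda}(a^2+b^2)=e^{-2\lambda}$, and that of the second is $-e^{-2\lambda}$. So $\Xi$ vanishes to second order on the diagonal.

As functions of $\bar\lambda'\in(0,1)$, both $\lambda'e^{-2\lambda'}$ and $b(\lambda')=e^{-\lambda'}\sqrt{2-e^{-2\lambda'}}$ have bounded second derivative. The coefficients $v(\lambda)$ and $z(\lambda)$ are bounded. Taylor's theorem in the variable $\bar\lambda'$ gives $\Xi(\lambda,\lambda')\le C(\bar\lambda'-\bar\lambda)^2$, which proves the claim.

\emph{Step 4: fluctuations.} Let $x_0\sim Q$. Then $\zeta$ is a centered Gaussian with covariance $z(P_0)\preceq CI$, and $x_0-m_0$ is a centered Gaussian with covariance at most $I$. By Fact~\ref{fact:hyper}, each of
\[
Y_2,\qquad|\Delta\zeta|^2,\qquad|\Delta'\zeta|^2,\qquad|e(m_0)-e(x_0)|^2
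\]
is at most $Cy(1+\|\Delta\|_F^2)$, except with probability $e^{-y}$.

To bound $Y_1$, consider the affine map $F(x)=-(I+P_0)e^{-P_0}\,e(e^{-P_0}x)$. Its Jacobian is $E=(I+P_0)e^{-P_0}\Delta e^{-P_0}$, and $Y_1=P_0x_0\cdot F(x_0)-\tr E$. We have $\|E\|_{\op}\le1$ and $\|E\|_F\le\|\Delta\|_F$. The series for the logarithm gives $\log\det(I-E/2)\ge-\frac12\tr E-\frac14\|\Delta\|_F^2$. By a change of variables,
\[
1=\int Q\big(x-\tfrac12F(x)\big)\det(I-\tfrac12E)\,dx\ \ge\ \E_Q\exp\big(\tfrac12Y_1-\tfrac18F^\top P_0F-\tfrac14\|\Delta\|_F^2\big).
\]
Finally, $F(x_0)^\top P_0F(x_0)=e(m_0)^\top z(P_0)e(m_0)\le C|e(m_0)|^2$. So $Y_1\le2y+C|e(m_0)|^2+\|\Delta\|_F^2$ except with probability $e^{-y}$. Together with Step 3, these bounds prove (b).
\end{proof}

\subsection{Proof of the Comparison Theorem}\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
It suffices to prove the bound with $4\delta$ in place of $\delta$. Let $L=\log(2dk\kappa M/\delta)$ and $s_0=\min\{t,\,c\delta^2/(d\kappa^4)\}$.

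\emph{Very short times.} Let $p_s(x_0,\cdot)$ be the transition density of \eqref{eq:langevin}. By Girsanov's theorem, its relative entropy at time $s_0$ with respect to $Qu_0(s_0,\cdot)$, averaged over $x_0\sim p$, is at most
\[
\tfrac{s_0}4\,\E_p|\nabla\log p-\nabla\log Q|^2\le Cs_0d\kappa^4\le\delta^2 .
\]
Define
\[
\chi(x_0,x)=\min\Big\{1,\frac{Q(x)u_0(s_0,x)}{p_{s_0}(x_0,x)}\Big\}\cdot\one\{Q(x)\le p(x)/\delta\}.
\]
Pinsker's and Markov's inequalities give $\E\chi(X_0,X_{s_0})\ge1-2\delta$.

\emph{A monotone energy.} For fixed $x_0$, define
\[
W(s,x)=\frac1{2s}\sum_j\pi_j(x)\big(V_j(s,x_0)+\tfrac12|e_j(x)|^2\big).
\]
For $s\ge s_0$, let $u(s,\cdot)$ be the density with respect to $p$ of the measure
\[
S\longmapsto\E\Big[\one_S(X_s)\,\chi(x_0,X_{s_0})\,e^{-\int_{s_0}^sW(r,X_r)\,dr}\ \Big|\ X_0=x_0\Big].
\]
At time $s_0$ we have $u\le u_0/\delta$, so $\int pu^2/u_0\le1/\delta$. We claim that this bound persists.

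First kill the process, from time $s_0$ on, when it is outside a fixed ball. By the Feynman--Kac formula and reversibility, $u$ solves $\partial_su=\mathcal Lu-Wu$ with zero boundary values. All coefficients are smooth and bounded on the ball, so we may differentiate and integrate by parts. With $g=u/\sqrt{u_0}$ we have $\nabla u\cdot\nabla(u/u_0)=|\nabla g|^2-\frac14g^2|\nabla\phi|^2$, and therefore
\[
\frac d{ds}\int p\,\frac{u^2}{u_0}=\int p\,\big(\Theta g^2-2|\nabla g|^2-2Wg^2\big)\le0 .
\]
The inequality is Lemma~\ref{lem:energy}(a), summed over $j$ with weights $w_j$. Letting the ball grow and using monotone convergence,
\begin{equation}\label{eq:chi}
\int p\,u(t,\cdot)^2/u_0(t,\cdot)\le1/\delta\qquad\text{for every }x_0 .
\end{equation}

\emph{The cost of the weight.} Now let $x_0=X_0\sim p$. Fix $s$ and let $J$ be as in Lemma~\ref{lem:visited}. Put
\[
Z_s=\one_\Omega(X_0)\big(V_J(s,X_0)+\tfrac12|e_J(X_s)|^2\big)_+ .
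\]
Lemmas~\ref{lem:visited} and~\ref{lem:energy}(b) give $\Pr(Z_s>Cy^3)\le CkMe^{-y}$ for all $y\ge1$. Thus $(\E Z_s^L)^{1/L}\le CL^3$. By Jensen's inequality, the same bound holds for $\one_\Omega(X_0)\,sW(s,X_s)_+$. Integrate against $ds/s$, noting that $\log(t/s_0)\le CL$. Minkowski's and Markov's inequalities give
\[
\Pr\Big(X_0\in\Omega,\ \int_{s_0}^tW(s,X_s)\,ds>T_1\Big)\le e^{-L}\le\delta,\qquad T_1=CL^4 .
\]

\emph{Conclusion.} Let $A'=A\cap(\Omega\times\Omega)$. By Cauchy--Schwarz and \eqref{eq:chi},
\begin{align*}
\Pi^p_t(A')&\le3\delta+e^{T_1}\iint_{A'}p(x_0)p(x)u(t,x)\\
&\le3\delta+e^{T_1}\delta^{-1/2}\Big(\iint_{A'}p(x_0)p(x)u_0(t,x)\Big)^{1/2}
\le3\delta+e^{T_1}\delta^{-1/2}M\,\Pi_t^Q(A)^{1/2}.
\end{align*}
This is at most $4\delta$ when the constant in $T$ is large enough.
\end{proof}

\section{Coarse Estimation from Moments}

This section uses no dynamics. Section~\ref{sec:direction} gives a subroutine that finds a direction in which a distribution deviates from the standard Gaussian. Section~\ref{sec:reference} uses it to locate the components coarsely. We use it again in Section~\ref{sec:frequency}, on increments.

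\subsection{Finding a Direction}\label{sec:direction}

We need two lemmas whose proofs are deferred to Appendix~\ref{sec:appendix}.

\begin{lemma}[Filtering]\label{lem:filter}
Let $n\ge1$, $M\ge2$ and $R=\sqrt d+\sqrt{2\log M}$. Given samples from any distribution $\cD$ on $\R^d$, one can compute in time $\mathrm{poly}(M,(2dnR)^n)$ a set $S\subseteq\{|x|\le R\}$, with a membership test of the same cost, such that the following holds with probability $0.99$. First, $\gamma(S^c)\le13/M$. Second, $\E_\cD[\one_S|f|^2]\le M\,\E_\gamma|f|^2$ for all polynomials $f$ of degree at most $n$.
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
Let $K\ge1$, let $U\neq0$ be a real tensor of order $j\ge1$, and let $v$ be an unknown unit vector with $|\langle U,v^{\otimes j}\rangle|\ge K^{-j}\|U\|_F$. In time polynomial in the size of $U$, one can output a unit vector $a$ that satisfies $\langle a,v\rangle\ge1/(14K)$ with probability at least $e^{-CjK^2}$.
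\end{lemma}

Let $\mathsf V$ be the space of pairs $\theta=(b,A)$, where $b\in\R^d$ and $A$ is symmetric, with $\|\theta\|^2=|b|^2+\|A\|_F^2$. Let $f_\theta=\cN(b,I+A)/\gamma$, continued analytically in $\theta$. In particular $f_{(i\xi,0)}(x)=e^{i\xi\cdot x+|\xi|^2/2}$. We have $\log f_{z\theta}=\sum_{l\ge1}z^lq_l$, where
\begin{equation}\label{eq:ql}
(-1)^{l+1}q_l(x)=\tfrac12x^\top A^lx-\tfrac1{2l}\tr A^l+b^\top A^{l-1}x+\tfrac12\one\{l\ge2\}\,b^\top A^{l-2}b .
\end{equation}
It follows that $\|q_l\|_{L^2(\gamma)}\le3\|\theta\|^l$.

\begin{definition}
Fix a small absolute constant $c_0>0$ and an even integer $n\ge2$. A parameter $\theta$ is \emph{admissible with direction $v$}, for a unit vector $v\in\mathsf V$, in two cases:
\begin{itemize}
\item $\theta=c_0v$; or
\item $\theta=(i\xi,0)$, where $0<|\xi|^2\le c_0n$ and $v=(\xi/|\xi|,0)$.
\end{itemize}
A bounded set is \emph{large for $\cD$} if it has the form $S\setminus S'$ with $\gamma(S^c)\le13e^{-n}$ and $\cD(S')\le e^{-10n}$.
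\end{definition}

\begin{proposition}\label{prop:direction}
Suppose we have independent samples of $(X,Y)\in\R^d\times\mathbb C$, where $X\sim\cD$ and $|Y|\le1$. Let $\theta$ be admissible with direction $v$, both unknown. Suppose that $|\E[Y\one_E(X)f_\theta(X)]|\ge4$ for every set $E$ that is large for $\cD$. Then in time $(dn)^{O(n)}$ one can output a unit vector $a\in\mathsf V$ such that, with probability at least $\exp(-Cn^5)$,
\[
\langle a,v\rangle\ge\eta_n:=c/n^2 .
\]
\end{proposition}

\begin{proof}
By the Fokker--Planck equation, the $j$th Taylor coefficient of $z\mapsto f_{z\theta}(x)$ is
\[
h_j(x)=\frac{(-b\cdot\nabla+\frac12\nabla\cdot A\nabla)^j\gamma(x)}{j!\,\gamma(x)}=\langle\mathsf H_j(x),\theta^{\otimes j}\rangle .
\]
Here $\mathsf H_j$ is an explicit polynomial of degree at most $2j$ whose values are symmetric tensors in $\mathsf V^{\otimes j}$. A unit tensor $U$ splits into $2^j$ blocks, according to which slots are vectors and which are matrices. Each block is paired with a Hermite tensor of order at most $2j$. Hence
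\begin{equation}\label{eq:hermite}
\|\langle\mathsf H_j,U\rangle\|_{L^2(\gamma)}\le2^{j/2}\sqrt{(2j)!}/j!\le3^j .
\end{equation}
Obtain $S$ from Lemma~\ref{lem:filter} with $M=e^n$, and put $T_j=\E[Y\one_S(X)\mathsf H_j(X)]$ for $j\le n/2$.

\emph{The tensors have small norm.} Let $1\le j\le n/2$, let $f=\langle\mathsf H_j,U\rangle$ for a real unit tensor $U$, and let $r=\lfloor n/2j\rfloor\ge n/4j$. Applying the filtering guarantee to $f^r$ and then Fact~\ref{fact:hyper},
\[
\E_\cD[\one_S|f|]\le e^{n/2r}\|f\|_{L^{2r}(\gamma)}\le e^{2j}n^j3^j\le(23n)^j .
\]
So the real and imaginary parts of $T_j$ have Frobenius norm at most $(23n)^j$.

\emph{One tensor is correlated with $v$.} Let $m(x)=\sum_l2^l|q_l(x)|$. The filtering guarantee gives $\|\one_Sq_l\|_{L^n(\cD)}\le e\|q_l\|_{L^n(\gamma)}$. By Fact~\ref{fact:hyper}, $\|\one_Sm\|_{L^n(\cD)}$ is at most $12ec_0n$ if $\theta=c_0v$, and at most $2e\sqrt n|\xi|+2|\xi|^2$ if $\theta=(i\xi,0)$. For small $c_0$, both bounds are below $e^{-10}n/4$. Thus $E=S\cap\{m\le n/4\}$ satisfies $\cD(S\setminus E)\le e^{-10n}$, and $E$ is large.

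Let $h=\sum_{j\le n/2}h_j$. On $E$, Cauchy's estimate on the circle $|z|=2$ gives $|f_\theta-h|\le e^{n/4}2^{-n/2}\le1$. Moreover $\|h\|_{L^2(\gamma)}\le e^n$. In the first case this follows from \eqref{eq:hermite}. In the second, the $h_j$ are orthogonal with norms $|\xi|^j/\sqrt{j!}$. By Cauchy--Schwarz, $\E_\cD[\one_{S\setminus E}|h|]\le e^{-5n}e^{n/2}e^n\le1$. The hypothesis now gives
\[
\Big|\sum_{j\le n/2}\langle T_j,\theta^{\otimes j}\rangle\Big|=\big|\E[Y\one_S(X)h(X)]\big|\ge2 .
\]
Since $|T_0|\le1$, some $j\ge1$ has $|\langle T_j,\theta^{\otimes j}\rangle|\ge2^{-j}$. As $\|\theta\|\le\sqrt n$, it follows that $|\langle T_j,v^{\otimes j}\rangle|\ge(2\sqrt n)^{-j}$.

The algorithm guesses $j$, and whether to use the real or imaginary part of $T_j$. It estimates that part by sampling, to Frobenius error $(2\sqrt n)^{-j}/4$. This is possible within the time bound because $\|\mathsf H_j\|_F\le(dn)^{O(n)}$ on $S$. It then applies Lemma~\ref{lem:contract} with $K=Cn^2$.
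\end{proof}

\subsection{Reference Gaussians}\label{sec:reference}

Say that a Gaussian $N$ is \emph{$\rho$-close} to $Q$ if, after whitening by $Q$, it equals $\cN(m,\Sigma)$ with $|m|\le\rho$ and $\|\Sigma-I\|_F\le\rho$. This allows $N$ to be very thin in about $\rho^2$ directions. Suppose that also $\rho\ge1$ and $\Sigma\succeq(2d\kappa)^{-C}I$. Then
\begin{equation}\label{eq:close}
\mathrm{KL}(N\|Q)\le C\rho^2\log(2d\kappa),\qquad
\Pr_N\Big(\log\frac NQ>Cy\rho^2\log(2d\kappa)\Big)\le e^{-y}\quad(y\ge1).
\end{equation}
The first bound follows from $2\,\mathrm{KL}=|m|^2+\sum_u(\lambda_u-1-\log\lambda_u)$, where $\lambda_u$ are the eigenvalues of $\Sigma$. The second follows from Fact~\ref{fact:hyper}, since $\log(N/Q)$ has variance $m^\top\Sigma m+\frac12\|\Sigma-I\|_F^2$ under $N$.

\begin{proposition}\label{prop:reference}
Let $0<w\le1/2$ and $\rho=C\log^2(2/w)$. There is a guessing algorithm with parameters $d,\kappa,1/w$ that takes independent samples from a $\kappa$-bounded mixture $p$. It always outputs a Gaussian $Q$ with mean of norm at most $4\kappa\rho$ and covariance between $\kappa^{-1}I$ and $6\kappa^2I$. For each fixed $j$ with $w_j\ge w$, it succeeds in making $N_j$ $\rho$-close to $Q$.
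\end{proposition}

\begin{proof}
Let $\rho_0=C\log(2/w)$ and $\rho=3\rho_0^2$. We proceed in stages $r=r_0,\dots,0$, where $r_0=\lceil\log_2(d\kappa^3)\rceil$. Put $f_r=2^r/\kappa$ and $t_r=f_r-1/\kappa$. In stage $r$ we add $\cN(0,t_rI)$ noise to the samples. The target is $N=\cN(\mu_j,\Sigma_j+t_rI)$. In every direction it has variance at least $f_r$ and second moment at most $v_r=2\kappa^2+t_r$.

\emph{Clipping.} To clip a Gaussian $Q$, work in an eigenbasis of its covariance. Raise each variance below $f_r$ to $f_r$, and replace each marginal of variance above $3v_r$ by $\cN(0,v_r)$. Up to terms not depending on $Q$, a marginal $\cN(\widehat\mu,\sigma^2)$ in coordinate $u$ contributes $\frac12(\log\sigma^2+\E_N(x_u-\widehat\mu)^2/\sigma^2)$ to $\mathrm{KL}(N\|Q)$. So clipping never increases this divergence.

\emph{One stage.} Suppose the stage begins with $N$ being $2\rho$-close to some $Q$ of covariance at most $(2d\kappa)^CI$. By \eqref{eq:close}, $\mathrm{KL}(N\|Q)\le B:=C\rho^2\log(2d\kappa)$. Clip $Q$. We describe a step that lowers the divergence. Whiten by the current $Q$, let $\cD$ be the law of the whitened noisy samples, and write
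\[
N=\cN(m,\Sigma),\qquad\vartheta=\big(m,\tfrac12(\Sigma+mm^\top-I)\big)\in\mathsf V .
\]
If $\|\vartheta\|\le\rho_0$, then $N$ is $\rho$-close to $Q$. Otherwise \eqref{eq:ql} gives $\E_Nq_1=\langle\theta,\vartheta\rangle$ and $|\E_Nq_l|\le3\|\theta\|^l\|\vartheta\|$. Therefore
\begin{equation}\label{eq:gain}
\E_N\log f_\theta\ge\langle\theta,\vartheta\rangle-6\|\theta\|^2\|\vartheta\|\qquad\text{for }\|\theta\|\le\tfrac12 .
\end{equation}

Take $\theta=c_0\vartheta/\|\vartheta\|$. By \eqref{eq:gain} and Fact~\ref{fact:hyper}, $f_\theta\ge e^{c_0\rho_0/2}$ with $N$-probability at least $c_1$. Let $n$ be the least even integer above $C(B+\log(1/w))$. Every set $F$ satisfies $N(F)\le(B+1)/\log(1/\gamma(F))$, and $\cD\ge wN$. So every large set $E$ has $N(E)\ge1-c_1/2$, and
\[
\E_\cD[\one_Ef_\theta]\ge w\,(c_1/2)\,e^{c_0\rho_0/2}\ge4 .
\]
Proposition~\ref{prop:direction}, with $Y=1$, guesses a unit vector $a$ with $\langle a,\vartheta\rangle\ge\eta_n\|\vartheta\|$. Replace $Q$ by the Gaussian $f_{\eta_na/12}\cdot\gamma$, undo the whitening, and clip. By \eqref{eq:gain}, the divergence drops by at least $\eta_n^2/24$.

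Hence, if the guesses succeed, some iterate within $24B/\eta_n^2$ steps has $\|\vartheta\|\le\rho_0$. We run that many steps and keep a uniformly random iterate.

\emph{Chaining the stages.} The first stage starts from $\cN(0,f_{r_0}I)$, to which its target is $1$-close. After stage $r$, subtract $(f_r/2)I$ from the covariance of $Q$. The covariance of the target decreases by the same matrix, and that of $Q$ shrinks by a factor of at most $2$. So the new target is $2\rho$-close to the new $Q$.

After stage $0$, clipping guarantees the covariance bounds. On success the mean has norm at most $\kappa+\sqrt6\kappa\rho$. If its norm exceeds $4\kappa\rho$, we output $\gamma$ instead.
\end{proof}

\begin{corollary}[Envelope]\label{cor:envelope}
Given $0<\delta<1$, one can compute in time $\qp(d,k,\kappa,1/\delta)$ a Gaussian mixture $q$ such that, with probability $0.99$, $\ \Pr_p(p>M_\delta\,q)\le\delta$. Here $M_\delta=\qp(d,k,\kappa,1/\delta)$ is known in advance.
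\end{corollary}

\begin{proof}
Repeat Proposition~\ref{prop:reference} with $w=\delta/2k^2$ often enough that, with probability $0.99$, it succeeds at least once for every $j$ with $w_j\ge w$. Let $q$ be the average of the outputs. By \eqref{eq:close}, a suitable $M_\delta$ satisfies $\Pr_{N_j}(N_j>M_\delta q/k)\le\delta/2k$ for all these $j$. At each point, some $j$ has $p\le kw_jN_j$. Hence
\[
\Pr_p(p>M_\delta q)\le k\sum_jw_j\Pr_{N_j}(N_j>M_\delta q/k)\le k\Big(kw+\frac\delta{2k}\Big)=\delta .\qedhere
\]
\end{proof}

\section{Efficient Learning of Gaussian Mixtures from Dynamics}

We now give the learning algorithm. Section~\ref{sec:frequency} finds large frequencies, and is the only place where the dynamics is used. Section~\ref{sec:test} builds a distinguishing test from a frequency. Section~\ref{sec:final} combines such tests into a density.

\subsection{Finding a Large Frequency}\label{sec:frequency}

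\begin{proposition}\label{prop:frequency}
Let $p$ be a $\kappa$-bounded mixture of $k$ Gaussians, and let $Q=\cN(\mu_0,\Sigma_0)$ be a known $\kappa$-bounded Gaussian. Let $M,B\ge1$ and $0<\tau\le1$. Suppose we can evaluate a function $g:\R^d\to\mathbb C$ with $|g|\le1$ and
\[
\Pr_p\big(g\ne0,\ p>MQ\big)\le\tau^2/100 .
\]
Let $\beta$ be an unknown vector with $|\beta|\le B$ and $|\E_p[g(X)e^{i\beta\cdot X}]|\ge\tau$. Then a guessing algorithm with parameters $d,k,\kappa,M,B,1/\tau$ finds $\widehat\beta$ with
\[
|\Sigma_0^{1/2}(\beta-\widehat\beta)|\le\varrho:=\sqrt{2\log(8/\tau^2)} .
\]
It uses only samples from $\Pi^p_t$, for powers of two $t\le2\|\Sigma_0\|_{\op}$.
\end{proposition}

\begin{proof}
Let $\Gamma_t=2\Sigma_0(I-e^{-t\Sigma_0^{-1}})$ be the covariance of the increment under $\Pi_t^Q$. Then $\Gamma_t\preceq2tI$ and $\Gamma_{2t}\preceq2\Gamma_t$. Also $\Gamma_t\succeq\Sigma_0$ once $t\ge\|\Sigma_0\|_{\op}$.

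Start with $\widehat\beta=0$ and the largest power of two $t\le\min\{B^{-2},\|\Sigma_0\|_{\op}\}$. Then $\xi=\Gamma_t^{1/2}(\beta-\widehat\beta)$ has norm at most $2\varrho$. We show how to reduce its norm to $\varrho$. After that we can double $t$ and repeat, stopping after the first stage with $t\ge\|\Sigma_0\|_{\op}$.

From a sample of $\Pi^p_t$, form
\[
X=\Gamma_t^{-1/2}(X_t-X_0),\qquad Y=g(X_t)\overline{g(X_0)}\,e^{i\widehat\beta\cdot(X_t-X_0)} .
\]
By \eqref{eq:square}, $\E[Ye^{i\xi\cdot X}]\ge\tau^2$. Let $T$ be given by Theorem~\ref{thm:compare} for $\delta=\tau^2/10$. Let $n$ be the least even integer with $n\ge T+3$, $c_0n\ge4\varrho^2$ and $e^{-10n}\le\tau^2/10$.

Under $\Pi^Q_t$, the vector $X$ is standard Gaussian. So for a large set $E=S\setminus S'$, Theorem~\ref{thm:compare} applies to the event $\{X\notin S\}$. It gives
\[
\Pr(Y\ne0,\ X\notin E)\le2\cdot\frac{\tau^2}{100}+\frac{\tau^2}{10}+\frac{\tau^2}{10}\le\frac{\tau^2}2 .
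\]
If $\varrho\le|\xi|\le2\varrho$, then $(i\xi,0)$ is admissible and
\[
\big|\E[Y\one_E(X)f_{(i\xi,0)}(X)]\big|\ge\tfrac12\tau^2e^{\varrho^2/2}=4 .
\]
Proposition~\ref{prop:direction} therefore guesses a vector $a\in\R^d$ with $|a|\le1$ and $a\cdot\xi\ge\eta_n|\xi|$. Adding $\eta_n\varrho\,\Gamma_t^{-1/2}a$ to $\widehat\beta$ lowers $|\xi|^2$ by at least $\eta_n^2\varrho^2$. So, if the guesses succeed, $|\xi|\le\varrho$ within $4/\eta_n^2$ steps. We run that many steps and keep a uniformly random iterate. There are $O(\log(2B\kappa))$ stages in all.
\end{proof}

\subsection{Finding a Distinguishing Test}\label{sec:test}

The next lemma replaces a slowly varying unknown phase by a monomial, which can be guessed.

\begin{lemma}\label{lem:monomial}
Let $B,R\ge1$, $M\ge2$, $0<\tau\le1$ and $m=\lceil C(B^2+\log(M/\tau))\rceil$. Let $\sigma$ be a signed measure on $\{|x|\le R\}$ of total variation at most $3$. Suppose that $\int|f|^2d|\sigma|\le2M\,\E_\gamma|f|^2$ for all polynomials $f$ of degree at most $2m$. Let $\psi(x)=b\cdot x+x^\top Ax-\tr A$, where $\|(b,A)\|\le B$ and $\|A\|_{\op}\le1/16$. If $|g|\le1$ and $|\int ge^{i\psi}d\sigma|\ge\tau$, then some monomial $x^\alpha$ of degree at most $2m$ satisfies
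\[
\Big|\int g(x)\,(x/R)^\alpha\,d\sigma\Big|\ge\frac{\tau}{6\,(3dBR^2)^m}.
\]
\end{lemma}

\begin{proof}
Let $h=\sum_{l<m}(i\psi)^l/l!$. Then $|e^{i\psi}-h|\le|\psi|^m/m!\le2^{-m}e^{2|\psi|}$. The bound on $\|A\|_{\op}$ gives $\E_\gamma e^{4|\psi|}\le e^{CB^2}$. By Cauchy--Schwarz and the hypothesis applied to $\psi^m$,
\[
\int|e^{i\psi}-h|\,d|\sigma|\le\sqrt{6M}\;2^{-m}\big(\E_\gamma e^{4|\psi|}\big)^{1/2}\le\tau/2 .
\]
The coefficients of $\psi$ have absolute sum at most $3dB$. So those of $h$, in the basis $(x/R)^\alpha$, have absolute sum at most $e(3dBR^2)^m$. The claim follows by averaging.
\end{proof}

For the rest of this section, $p$ is a $\kappa$-bounded mixture of $k$ Gaussians, $0<\eps\le1/2$, and $\qp$ means $\qp(d,k,\kappa,1/\eps)$.

\begin{proposition}\label{prop:test}
There are a number $\tau=1/\qp$ and a guessing algorithm with the following guarantee. Suppose we can evaluate a positive integrable function $\hp$ and the indicator of a set $U$. The algorithm always outputs a function $F:\R^d\to[-1,1]$ that vanishes off $U$, and $F(x)$ is computable in time $\qp$ from $x$, $\hp(x)$ and $\one_U(x)$. If $\int_U|p-\hp|\ge\eps$, it succeeds in making $\int(p-\hp)F\ge\tau$.
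\end{proposition}

\begin{proof}
With probability $1/2$ we output $\pm\one_U$, with a random sign. So we may assume that $|\int_U(p-\hp)|\le\eps^2/100$. Then $\int_U\hp\le1.01$ and $\int_U(\hp-p)_+\ge0.49\eps$.

\emph{Step 1: some component gives a test.} Call $j$ \emph{heavy} if $w_j\ge w:=\eps^2/20k$. Say that $S$ \emph{covers} $j$ if $N_j(S^c)\le\eps^2/20$. Let $K=10/\eps$ and $\varphi(r)=Kr/(K+r)$. We claim that some heavy $j$ satisfies
\begin{equation}\label{eq:component}
\int_{U\cap S}(p-\hp)\,\varphi(w_jN_j/\hp)\ge\frac{\eps^2}{10k}\qquad\text{for every $S$ that covers $j$.}
\end{equation}
Suppose not. Choose a violating set $S_j$ for each heavy $j$, and put $r_j=\one_{S_j}w_jN_j/\hp$, $r=\sum_jr_j$ and $\widetilde r=\sum_j\varphi(r_j)$. Then $r\le p/\hp$ and $\varphi(r)\le\widetilde r\le r$.

Since $\varphi(1)=1-1/(K+1)$ and $\varphi(r)\ge1$ for $r\ge1+1/(K-1)$, we have
\[
(r-1)(\widetilde r-1)\ge(1-r)_+^2-\frac1{K^2-1}.
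\]
Also $\int(p-\hp r)\le\eps^2/10$. The left sides of \eqref{eq:component} therefore sum to
\begin{align*}
\int_U(p-\hp)\,\widetilde r&\ge\int_U\hp\,(r-1)(\widetilde r-1)+\int_U\hp\,(r-1)\\
&\ge\frac{(0.49\eps)^2}{1.01}-\frac{1.01}{K^2-1}-\frac{\eps^2}{10}-\frac{\eps^2}{100}\ \ge\ \frac{\eps^2}{10},
\end{align*}
where the second line uses Cauchy--Schwarz. This is a contradiction. Fix $j$ satisfying \eqref{eq:component}.

\emph{Step 2: localization.} Run Proposition~\ref{prop:reference} with this $w$, and suppose that $N_j$ is $\rho$-close to its output $Q$. Whiten by $Q$, and write $N_j=\cN(m,\Sigma)$ in the new coordinates. By \eqref{eq:close}, there is $M=\qp$ such that every $S$ with $Q(S^c)\le16/M$ covers $j$.

Let $n$ and $\delta$ be parameters, fixed at the end of the proof. Let $S_0$ and $R$ come from Lemma~\ref{lem:filter}, applied to $p$ with parameters $n$ and $M$. Let $q'$ be an envelope from Corollary~\ref{cor:envelope} with error $\delta$. Assume both calls succeed, and put
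\[
S=S_0\cap\{q'\le MQ\}\cap\{\one_U\hp\le MQ\},\qquad\sigma=\one_{U\cap S}\,(p-\hp).
\]
By Markov's inequality $Q(S^c)\le16/M$, so \eqref{eq:component} holds for $S$. The measure $\sigma$ satisfies the hypotheses of Lemma~\ref{lem:monomial} for polynomials of degree up to $n$. Finally,
\begin{equation}\label{eq:leak}
\Pr_p\big(X\in S,\ p>M_\delta MQ\big)\le\delta .
\end{equation}

\emph{Step 3: from the test to a plane wave.} Write $\varphi(w_jN_j/\hp)=K/(1+e^{-z_1-z_2})$, where
\[
z_1=\log\frac{w_jN_j}{KQ},\qquad z_2=\log\frac Q{\hp}.
\]
The function $z_1$ is an unknown quadratic, bounded on $S$ by a known $Z_1=\qp$. The function $z_2$ is known. Let $a=\eps^3/100k$. Let $\bar z_2$ be $z_2$ truncated to $\pm(Z_1+\log(12/a))$, and put $z=z_1+\bar z_2$. Then $|z|\le Z=\qp$ on $S$, and \eqref{eq:component} gives $\int(1+e^{-z})^{-1}d\sigma\ge3a/4$.

We use the classical formula
\[
\frac1{1+e^{-z}}=\frac12+\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega .
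\]
After integration against $\sigma$, the ranges $\omega<a/8Z$ and $\omega>\omega_1:=C\log(1/a)$ contribute at most $a/8$ each. On the remaining range, $1/\sinh\pi\omega$ has integral at most $\qp$. So there is $\tau_0=1/\qp$ such that some $\omega\in[0,\omega_1]$ has $|\int e^{i\omega z}d\sigma|\ge2\tau_0$. This integral is $3Z$-Lipschitz in $\omega$. A uniformly random $\omega\in[0,\omega_1]$ therefore satisfies $|\int e^{i\omega z}d\sigma|\ge\tau_0$ with probability $1/\qp$. We guess such an $\omega$.

In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_u$, the phase $\omega z_1$ is an affine function plus $\sum_u\alpha_u(x_u^2-1)$, where $\alpha_u=\omega(1-1/\lambda_u)/2$. Let $\mathcal I=\{u:|\lambda_u-1|>1/16\omega_1\}$, so that $|\mathcal I|\le(16\omega_1\rho)^2$. The part
\[
\psi=\sum_{u\notin\mathcal I}\alpha_u(x_u^2-1)
\]
has coefficients of size at most $1/16$ and of Euclidean norm at most $\omega_1\rho$.

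For $u\in\mathcal I$, the even function $e^{i\alpha_uy^2}$ on $[-R,R]$ extends to a periodic function with Lipschitz constant $\qp$. Replace it by its Fej\'er mean of a suitable order $N=\qp$. This mean is bounded by $1$, has at most $2N+1$ coefficients, each of modulus at most $1$, and has uniform error at most $\tau_0/6d$. Expand the product of these means and absorb the affine part of the phase. We obtain a vector $\beta$ with $|\beta|\le\qp$ and
\[
\Big|\int e^{i\omega\bar z_2}e^{i\beta\cdot x}e^{i\psi}\,d\sigma\Big|\ge\tau_1:=\tfrac12\tau_0(2N+1)^{-(16\omega_1\rho)^2}=1/\qp .
\]
By Lemma~\ref{lem:monomial}, we can guess a monomial for which the \emph{known} function $g=\one_{U\cap S}\,e^{i\omega\bar z_2}(x/R)^\alpha$ satisfies
\begin{equation}\label{eq:wave}
\Big|\int(p-\hp)\,g\,e^{i\beta\cdot x}\Big|\ge\tau_2=1/\qp .
\end{equation}

\emph{Step 4: finding the frequency.} Let $\tau_3=\tau_2/2M$ and $g'=g\hp/(MQ)$, so that $|g'|\le1$. By \eqref{eq:wave},
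\[
|\E_p[ge^{i\beta\cdot x}]|\ge\tau_3\qquad\text{or}\qquad|\E_Q[g'e^{i\beta\cdot x}]|\ge\tau_3 .
\]
We guess which holds and apply Proposition~\ref{prop:frequency} in the original coordinates, with $6\kappa^2\rho$ in place of $\kappa$. In the first case its hypothesis is \eqref{eq:leak}, provided $\delta=\tau_3^2/100$. In the second case we apply it to the one-component mixture $Q$, whose dynamics we simulate ourselves. Either way we guess $\widehat\beta$ such that, in whitened coordinates,
\[
|\beta-\widehat\beta|\le\sqrt{2\log(8/\tau_3^2)} .
\]

Apply Lemma~\ref{lem:monomial} to \eqref{eq:wave}, now with $\psi(x)=(\beta-\widehat\beta)\cdot x$. We guess a second monomial for which $F_0=g\,e^{i\widehat\beta\cdot x}(x/R)^{\alpha'}$ satisfies $|\int(p-\hp)F_0|\ge\tau_4=1/\qp$. We output one of $\pm\operatorname{Re}F_0$ and $\pm\operatorname{Im}F_0$ at random, and take $\tau=\min\{\tau_4/2,\ \eps^2/100\}$.

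\emph{Order of the parameters.} The numbers $M,R,\tau_0,\dots,\tau_4$, and the degrees in the two uses of Lemma~\ref{lem:monomial}, depend only on $d,k,\kappa,\eps$. In particular they do not depend on $n$, $\delta$ or $M_\delta$. So we may take $n$ to be the larger of the two degrees, and $\delta=\tau_3^2/100$. Then $n$ is polylogarithmic and $M_\delta=\qp$. Every step takes time $\qp$ and succeeds with conditional probability $1/\qp$.
\end{proof}

\subsection{Final Algorithm and Guarantees}\label{sec:final}

\noindent\textbf{Algorithm 1:} $\mathsf{LearnMixture}(d,k,\kappa,\eps)$.
\begin{enumerate}
\item Compute an envelope $q$ by Corollary~\ref{cor:envelope} with $\delta=\eps$. Set $M_*=(4M_\eps/\eps)^2$, $A=\log M_*+2$ and $\hp=q$. Let $\tau$ be as in Proposition~\ref{prop:test}.
\item Repeat at most $64A^2/\tau^2+1$ times:
\begin{enumerate}
\item Set $U=\{\hp\le M_*q\}$. Run the algorithm of Proposition~\ref{prop:test} $\qp$ times.
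\item For each output $F$, estimate $\int(p-\hp)F=\E_pF-\E_q[F\hp/q]$ to within $\tau/4$.
\item If some estimate is at least $\tau/2$, replace $\hp$ by $\hp\,e^{\tau F/8A}$ for that $F$. Otherwise leave the loop.
\end{enumerate}
\item Output the distribution proportional to $\one_U\hp$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $p$ be a $\kappa$-bounded mixture of at most $k$ Gaussians in $\R^d$, and let $0<\eps\le1/6$. Algorithm 1 uses independent samples from $\Pi^p_t$ for powers of two $t\le12\kappa^2$, and runs in time $\exp(\log^{O(1)}(dk\kappa/\eps))$. With probability at least $9/10$, its output is within total variation distance $3\eps$ of $p$. In that case the output can be sampled, and its unnormalized density evaluated, within the same expected time.
\end{theorem}

\begin{proof}
Each test is bounded by $1$ and vanishes off $U$, so $\hp\le eM_*q$ at all times. The estimates in step 2(b) are thus averages of quantities bounded by $\qp$. Independent samples from $p$ are supplied by the points $X_0$.

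To evaluate $\hp(x)$, we compute the successive tests at $x$ in order. Each needs only the previous value of $\hp$ at the same point. The cost is therefore additive over rounds, and the total running time is $\qp$.

With enough repetitions and samples, the following all hold with probability $9/10$:
\begin{itemize}
\item the envelope is valid;
\item all estimates are accurate;
\item in every round with $\int_U|p-\hp|\ge\eps$, some run of Proposition~\ref{prop:test} succeeds.
\end{itemize}
Assume these events.

Consider the potential $\Phi=\E_p\log(\hp/q)-\int\hp$. It starts at $-1$, and it satisfies $\Phi\le A-1-\int\hp$. So $\int\hp\le A$ as long as $\Phi\ge-1$. An accepted test has $\int(p-\hp)F\ge\tau/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, each update raises $\Phi$ by at least
\[
\frac\tau{8A}\cdot\frac\tau4-\Big(\frac\tau{8A}\Big)^2A=\frac{\tau^2}{64A}.
\]
There are thus at most $64A^2/\tau^2$ updates, and the loop ends because no test is accepted. At that point $\int_U|p-\hp|<\eps$.

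Moreover $q(U^c)\le A/M_*$, and $A\le3\sqrt{M_*}$. Hence $p(U^c)\le\eps+M_\eps A/M_*\le2\eps$. It follows that $\|p-\one_U\hp\|_1\le3\eps$. Normalizing at most doubles this $L^1$ error, so the total variation distance is at most $3\eps$.

To sample, draw $x\sim q$ and accept it with probability $\one_U(x)\hp(x)/(M_*q(x))$. Each draw is accepted with probability at least $1/(2M_*)$.
\end{proof}

\section{Conclusion}

We have shown that the lattice-based hardness of learning Gaussian mixtures does not survive a second look at each sample. The exponent in our running time is a large power of a logarithm, and we have not tried to reduce it. Whether polynomial time is possible remains open.

The algorithm uses two properties of the dynamics: the positivity in \eqref{eq:square}, which holds for every reversible continuous-time process, and the comparison in Theorem~\ref{thm:compare}. It would be interesting to prove such a comparison for other processes, such as Metropolis chains. The algorithm also needs time lags at every dyadic scale down to a very small one. We do not know what can be learned when the sampling interval is fixed in advance.

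\begin{thebibliography}{99}\small
\bibitem{AGS} A. Akavia, S. Goldwasser, S. Safra. Proving hard-core predicates using list decoding. FOCS 2003.
\bibitem{Aronson} D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 1967.
\bibitem{ABHLMP} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM}, 2020.
\bibitem{BDJKKV} A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
\bibitem{BKS} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
\bibitem{BS} M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.
\bibitem{BIM} J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. NeurIPS 2010.
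\bibitem{BGS} G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{BRST} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
\bibitem{BMOS} N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{CKS} S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. COLT 2025.
\bibitem{CMM} E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.
\bibitem{Davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 1987.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
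\bibitem{DK20} I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
\bibitem{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{DKS18} I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
\bibitem{DD} Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\bibitem{GMM} J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. STOC 2025. arXiv:2409.05284.
\bibitem{GMM2} J. Gaitonde, A. Moitra, E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.
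\bibitem{GKL} K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. COLT 2025.
\bibitem{GL} O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
\bibitem{GVV} A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. FOCS 2022.
\bibitem{IK} M. Ivkov, P. Kothari. List-decodable covariance estimation. STOC 2022.
\bibitem{KM} E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 1993.
\bibitem{PSD} Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
\bibitem{LZ} T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{MV} A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
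\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SWMM} E. Shen, T. Wu, M. Majid, A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
\bibitem{TD} V. Tirukkonda, G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
\bibitem{TTV} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\end{thebibliography}

\appendix
\section{Filtering and Random Contraction}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
It suffices to treat real polynomials. Let $H(x)$ be the vector of orthonormal Hermite polynomials of degree at most $n$. On the ball of radius $R$ we have $|H|^2\le\Gamma=(2dnR)^{O(n)}$.

Maintain a sum of squares $h$, initially $0$, and let $\chi=\one\{|x|\le R\}e^{-h}$. In each round, estimate $\E_\cD[\chi HH^\top]$ from fresh samples, to error $M/12$ in operator norm. If the top eigenvalue of the estimate is at most $M/4$, stop and output $S=\{|x|\le R,\ h\le1\}$. Since $\one_S\le e\chi$ and the true top eigenvalue is at most $M/3$, the second guarantee holds.

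Otherwise, the top eigenvector gives a polynomial $f$ with $\E_\gamma f^2=1$ and $\E_\cD[\chi f^2]\ge M/6$. Add $f^2/\Gamma$ to $h$. Because $1-e^{-u}\ge u/2$ on $[0,1]$, this lowers $\E_\cD\chi$ by at least $M/12\Gamma$.

So there are at most $12\Gamma/M$ updates when the estimates are accurate, and we stop after that many in any case. Hence $\E_\gamma h\le12/M$, and $\gamma(S^c)\le12/M+\gamma(|x|>R)\le13/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
The algorithm picks $i\in\{0,\dots,j-1\}$ uniformly. It contracts the first $i$ slots of $U$ with independent standard Gaussian vectors. It then contracts all but the first remaining slot with one standard Gaussian tensor, which is a scalar if no other slots remain. It outputs the resulting vector, normalized.

Let $\lambda=3K$. Call a nonzero tensor $W$ \emph{revealing} if $\|W(v,\cdot)\|_F\ge\|W\|_F/\lambda$. Suppose the last contraction is applied to a revealing $W$, giving a vector $a'$. Then $\langle a',v\rangle\ge\|W\|_F/\lambda$ with probability at least $0.15$, and $|a'|^2\le20\|W\|_F^2$ with probability at least $0.95$. So with probability at least $0.1$ the output has correlation at least $1/(\sqrt{20}\lambda)\ge1/(14K)$ with $v$.

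Suppose instead that $W$ is not revealing. Write $\phi(W)=|W(v,\dots,v)|/\|W\|_F\le1$. Contract the first slot with a standard Gaussian vector $\alpha v+\xi$, where $\xi\perp v$, and call the result $W'$. With probability at least $e^{-CK^2}$ we have $|\alpha|\ge\lambda$. Given such an $\alpha$,
\[
\E\|W'\|_F^2\le(\alpha^2/\lambda^2+1)\|W\|_F^2\le2(\alpha/\lambda)^2\|W\|_F^2 .
\]
So $\|W'\|_F\le\sqrt8\,|\alpha|\,\|W\|_F/\lambda$ with probability at least $3/4$. By the symmetry of $\xi$, we have $|W'(v,\dots,v)|\ge|\alpha|\,|W(v,\dots,v)|$ with probability at least $1/2$. When both hold,
\[
\phi(W')\ge\lambda\,\phi(W)/\sqrt8>K\phi(W).
\]

Since $\phi(U)\ge K^{-j}$, this cannot happen $j$ times in a row. So with probability at least $(e^{-CK^2}/4)^j$, a revealing tensor appears after fewer than $j$ contractions. The algorithm stops at it with probability $1/j$.
\end{proof}

\end{document}
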